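# Distributed ADMM with Arbitrary Update Orders and Unknown Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study agents on a connected undirected graph that minimize a sum of private closed convex costs. We assume that the Lagrangian has a saddle point and that local proximal subproblems are solved exactly. Wei and Ozdaglar proved an $O(1/k)$ bound for the averaged iterates of a distributed Alternating Direction Method of Multipliers (ADMM) with a fixed cyclic order and instantaneous messages. We extend the method and the bound to executions in which agents update in any order and messages are delayed, reordered or lost. The bound is deterministic, requires no prior knowledge of the delays, and charges each edge only for its own lag. When the order changes arbitrarily between sweeps, it has exactly the original constant. If the agents share a clock and know the deadline $T$ and the number of edges, the error is $O(1/T)$ whenever the time-averaged age of information is bounded on some unknown connected spanning subgraph. On stars with paired leaves, and with penalties scaled to the solution, our bound is within a factor of 20 of a high-dimensional lower bound for all linear-span proximal methods.**

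## I. Introduction

In many learning and estimation problems the data are spread over a network, and the agents must minimize the sum of their costs without exchanging the costs themselves. Agents and links in such networks work at different speeds. These speeds are rarely known beforehand, and some links fail.

For nonsmooth convex costs, methods based on local proximal steps reach error $O(1/k)$ in $k$ rounds [12], [13], [16], [19], and this order cannot be improved in high dimension [2], [16]. In the method of Wei and Ozdaglar [19], the agents update one after another in a fixed order. Their main result [19, Theorem 4.4] bounds the Lagrangian gap of the averaged iterate after $k$ sweeps by

$$\frac1k\sum_{e}C_e ,$$

where $C_e$ measures the initial primal and dual error on edge $e$. Any round-based method can be run on an asynchronous network through a synchronizer [3]. The slowest link then sets the pace for every term of the sum, and a single failed link stops the computation.

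Two kinds of methods avoid this waiting. The first assumes independent random activations. It includes the asynchronous ADMM of [20], which has an $O(1/k)$ rate in expectation, the methods of [4] and [18], and ARock [15], whose stepsize shrinks with a known delay bound. The second kind is deterministic. The asynchronous ADMM of [5] needs a master node, smooth local costs and a parameter that grows with the delay bound. The stepsizes in [14] do not depend on delays, but that method also needs a master and smoothness. Projective splitting [7] handles nonsmooth costs under bounded delays, but it has a coordination step involving all blocks, and [7] gives no rate. For changing graphs, the optimal method of [11] uses synchronous rounds, Lipschitz costs and a known bound on the network condition number.

The closest rates to ours are those that depend on individual delays instead of the largest one. Even, Hendrikx and Massoulié [8] obtain such rates for smooth strongly convex costs, using Poisson clocks tuned to the delays. Zhang and Jaillet [23] obtain them for nonsmooth costs, with blocks of multipliers updated at periods fixed in advance.

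In this work we give an algorithm that coincides with that of [19] on its cyclic schedule. For closed convex costs with a saddle point, it satisfies the bound

$$\frac1T\sum_e \tau_eC_e$$

on every execution (Theorem 4.4). Each agent advances a local clock as it updates. Here $T$ is the smallest clock value, and the lag $\tau_e$ measures how far an endpoint of $e$ has run ahead of its latest news from the other endpoint. The consequences are as follows.

- If the order changes arbitrarily from sweep to sweep, then $\tau_e=1$ and the bound of [19] holds unchanged (Corollary 4.5). Merely reordering the updates of [19] can degrade the worst-case disagreement to order $1/\sqrt k$ (Example 3.1).
- With a common clock, $\tau_e$ is at most the largest age of information on $e$. If the deadline and the number of edges are also known, a high quantile replaces the largest age (Proposition 4.6).
- In the latter setting, penalties that decay with the lag give error $O(1/T)$ as soon as the time-averaged age is bounded on some connected spanning subgraph. All other links may fail (Corollary 4.7).
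- On stars with paired leaves and in high dimension, no linear-span proximal method improves on the delay-weighted sum, with suitably scaled penalties, by more than a factor of 20. Synchronous methods can be worse by a factor proportional to the number of agents (Section V).

To our knowledge, this is the first deterministic $O(1/T)$ bound for general convex costs that charges each edge for its own delay without knowing the delays in advance. The gain over earlier work lies in the admissible schedules and in the dependence on delays. The exponent is unchanged.

Several ingredients are borrowed. The reflected messages are those of Peaceman–Rachford type methods such as [22]. Treating them as waves whose energy is not increased by delays or buffering comes from teleoperation [1], [6]; it was used in [10] to prove asymptotic convergence of a continuous-time method under constant delays. Running sums as a protection against losses are from [9]. Weighting an update by the time elapsed since the previous one appears in [17] and [24]. Our contribution is to write distributed ADMM in terms of weighted reserves, to refill a reserve when it runs short, and to show that the total refill is determined by the lag.

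Section II states the problem. Section III recalls the method of [19] and presents ours. Section IV contains the convergence analysis, Section V the lower bound, and Section VI our conclusions.

**Basic Notation and Notions:**

Vectors are columns, $x'$ is the transpose of $x$, and $\|x\|$ is its Euclidean norm. We write $\partial f$ for the subdifferential of $f$ and $|J|$ for the Lebesgue measure of a set $J\subset\mathbb R$. An arrow $\leftarrow$ denotes assignment.

## II. Formulation

The network is a connected simple undirected graph with agents $1,\dots,N$, where $N\ge2$, and a set $E$ of $M$ edges. The neighbors of agent $i$ form the set $\mathcal N(i)$. Agent $i$ alone knows the cost $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Giving each agent a copy $x_i$ of the decision variable, we write the problem as

$$\min_x\ F(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad x_i=x_j\ \text{ for all }\{i,j\}\in E. \tag{1}$$

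An edge $e=\{i,j\}$ with $i<j$ carries a multiplier $\lambda_e=\lambda_{ij}\in\mathbb R^n$, and we put $\lambda_{ji}=-\lambda_{ij}$. The Lagrangian is

$$L(x,\lambda)=F(x)-\sum_{\{i,j\}\in E}\lambda_{ij}'(x_i-x_j)=\sum_{i=1}^N\Big(f_i(x_i)-\sum_{j\in\mathcal N(i)}\lambda_{ij}'x_i\Big). \tag{2}$$

The following assumptions hold throughout.

*Assumption 1: (Convexity)* Every $f_i$ is closed, proper and convex.

*Assumption 2: (Saddle Point)* There are $x^*\in\mathbb R^n$ and $\lambda^*$ such that $F^*=\sum_if_i(x^*)$ is finite and $L(x,\lambda^*)\ge F^*$ for all $x$.

Assumption 2 says that $(x^*,\dots,x^*)$ and $\lambda^*$ form a saddle point of $L$, so $F^*$ is the optimal value. Our bounds hold for every such pair. The setting of [19] is the case of real-valued, strictly convex costs with $n=1$.

## III. Algorithm

We first recall the sequential method and show that its order cannot be changed freely. We then present the asynchronous method.

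### A. Preliminaries: Sequential Distributed ADMM

Fix $\beta>0$. In one sweep of the method of [19], the agents $i=1,\dots,N$ in turn compute

$$x_i\leftarrow\operatorname*{argmin}_{x}\ f_i(x)+\frac\beta2\sum_{j\in\mathcal N(i)}\Big\|x-x_j-\frac{\lambda_{ij}}\beta\Big\|^2, \tag{3}$$

using the latest values $x_j$. Then every edge sets

$$\lambda_{ij}\leftarrow\lambda_{ij}-\beta(x_i-x_j). \tag{4}$$

Let $y^k$ be the average of the iterates $x^1,\dots,x^k$. (The average is indexed from $0$ to $k-1$ in [19], but the proof there concerns these iterates.) Theorem 4.4 of [19] states that

$$0\le L(y^k,\lambda^*)-F^*\le\frac1k\sum_{e\in E}C_e,\qquad C_e=\frac{\|\lambda_e^0-\lambda_e^*\|^2}{2\beta_e}+\frac{\beta_e}2\|\xi_e-x^*\|^2, \tag{5}$$

where $\beta_e=\beta$ and $\xi_e=x^0_{\max\{i,j\}}$ for $e=\{i,j\}$. We use the notation $C_e$ for general $\beta_e>0$ and $\xi_e\in\mathbb R^n$ as well.

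*Example 3.1:* Let $N=n=2$ and $0<\theta<\pi/2$. Let $f_1$ and $f_2$ be the indicator functions of the lines spanned by $(1,0)$ and $(\cos\theta,\sin\theta)$, so that $x^*=0$, $\lambda^*=0$ is a saddle point. Start from $\lambda^0=0$ and $x_2^0=(\cos\theta,\sin\theta)$. Run (3)–(4) in the order $1,2$ in odd sweeps and $2,1$ in even sweeps.

After each sweep the multiplier is orthogonal to the line of the agent that moved last, and this agent moves first in the next sweep. The iterates $z^k$ of the first movers are therefore alternating projections, and $\|z^k\|=\cos^k\theta$. The multiplier $\lambda^k$ is the projection of $\lambda^{k-1}+(-1)^k\beta z^k$ onto the normal of the second mover's line. Take the normals to be $(0,1)$ and $(-\sin\theta,\cos\theta)$. The coordinate $\ell_k$ of $\lambda^k$ along its normal satisfies

$$\ell_k=\ell_{k-1}\cos\theta+\beta\sin\theta\cos^k\theta,$$

so $\ell_k=\beta k\sin\theta\cos^k\theta$. By (4), $\|y_1^k-y_2^k\|=\sin\theta\cos^k\theta$. For $\sin^2\theta=1/(k+1)$ this is at least $1/\sqrt{3(k+1)}$. With a fixed order the same quantity is at most $1/k$, by Theorem 4.4(b) and Corollary 4.5 below.

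### B. Asynchronous Distributed ADMM

The agents store and exchange triples $(m,c,u)\in\mathbb R\times\mathbb R\times\mathbb R^n$. A triple with $m,c>0$ represents a quadratic term with *penalty* $c/m$ and *target* $u/c$, which may be used with total *weight* $m$. Adding triples adds their weights and averages their penalties and targets.

The parameters are an initial weight $h\ge0$ and, for each edge $e=\{i,j\}$, an initial point $\xi_e$, an initial multiplier $\lambda_e^0$ and a continuous *penalty profile* $b_e:[0,\infty)\to(0,\infty)$. The basic choice is a constant profile $b_e\equiv\beta_e$. Define

$$\omega_{ij}(s)=\big(1,\ b_e(s),\ b_e(s)\xi_e+\lambda^0_{ij}\big).$$

Agent $i$ keeps a clock $T_i$. For each neighbor $j$ it keeps a *reserve* $r_{ij}=(m_{ij},c_{ij},u_{ij})$, a running sum $S_{ij}$ of the triples it has sent, the last value $\hat S_{ij}$ of $S_{ji}$ that it has read, and a number $\tau_{ij}$.

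**A** Initialization: set $T_i=0$, $S_{ij}=\hat S_{ij}=0$, $\tau_{ij}=h$ and $r_{ij}=\int_0^h\omega_{ij}(s)\,ds$.

**B** Whenever agent $i$ wakes up, it performs the following update.

**a** For each neighbor $j$, let $S$ be the most recently sent value of $S_{ji}$ among those received so far, or $0$ if there is none. Set $r_{ij}\leftarrow r_{ij}+S-\hat S_{ij}$ and then $\hat S_{ij}\leftarrow S$. Choose a step $\alpha\ge0$. If $\alpha=0$, go to step e.

**b** For each $j$ with $\delta=\alpha-m_{ij}>0$, refill the reserve:

$$r_{ij}\leftarrow r_{ij}+\int_{\tau_{ij}}^{\tau_{ij}+\delta}\omega_{ij}(s)\,ds,\qquad \tau_{ij}\leftarrow\tau_{ij}+\delta .$$

**c** With $\beta_{ij}=c_{ij}/m_{ij}$ and $v_{ij}=u_{ij}/c_{ij}$, compute

$$x_i=\operatorname*{argmin}_x\ f_i(x)+\sum_{j\in\mathcal N(i)}\frac{\beta_{ij}}2\|x-v_{ij}\|^2. \tag{6}$$

**d** For each $j$, form the *withdrawal* and the *parcel*

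$$w_{ij}=\alpha\,(1,\beta_{ij},\beta_{ij}v_{ij}),\qquad p_{ij}=\alpha\,\big(1,\beta_{ij},\beta_{ij}(2x_i-v_{ij})\big), \tag{7}$$

and set $r_{ij}\leftarrow r_{ij}-w_{ij}$ and $S_{ij}\leftarrow S_{ij}+p_{ij}$. Then set $T_i\leftarrow T_i+\alpha$.

**e** Send $S_{ij}$, with a sequence number, to each neighbor $j$.

The output of agent $i$ is the weighted average $y_i=T_i^{-1}\sum\alpha x_i$. Here and below, sums over updates run over those with $\alpha>0$.

**Remarks**: Since $w_{ij}=(\alpha/m_{ij})r_{ij}$ and $\alpha\le m_{ij}$ after step b, all reserves stay in the cone

$$\mathcal K=\{0\}\cup\{(m,c,u):m>0,\ c>0\}.$$

Thus $\beta_{ij}>0$ in step c, and (6) has a unique solution. An update costs at most one proximal step of $f_i$ and one triple sent to each neighbor.

An *execution* is any sequence of updates in which a message can be read only after it has been sent. Messages may be delayed, reordered, duplicated or lost, but not altered. Simultaneous updates are listed in any order. The steps $\alpha$ are arbitrary for now, and Section IV-B gives three rules for choosing them.

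## IV. Convergence Analysis

We prove three lemmas, combine them into a bound for all executions, and then specialize the bound.

### A. A Bound for Every Execution

The first component of $S_{ji}$ equals $T_j$. Hence the first component of $\hat S_{ij}$, which we denote by $T_{ij}$, is the latest clock value of $j$ known to $i$. We call $\tau_e=\max\{\tau_{ij},\tau_{ji}\}$ the *lag* of the edge $e=\{i,j\}$. The first lemma explains the name.

*Lemma 4.1:* After any number of updates, $\tau_{ij}$ is the maximum of $h$ and of the values taken by $T_i-T_{ij}$ at the ends of the updates of agent $i$ so far.

*Proof:* The reserve $r_{ij}$ has received weight $\tau_{ij}$ from the initialization and the refills, and weight $T_{ij}$ from parcels. It has lost weight $T_i$ through withdrawals. Thus $m_{ij}=\tau_{ij}+T_{ij}-T_i$. Step b therefore replaces $\tau_{ij}$ by $\max\{\tau_{ij},\,T_i+\alpha-T_{ij}\}$. The same formula is valid when $\alpha=0$, because $m_{ij}\ge0$. ■

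Fix any multiplier vector $\lambda$. For each agent define

$$D_i(x)=f_i(x)-f_i(x^*)-\sum_{j\in\mathcal N(i)}\lambda_{ij}'(x-x^*).$$

By (2) and $\lambda_{ji}=-\lambda_{ij}$, we have $\sum_iD_i(y_i)=L(y,\lambda)-F^*$. For each ordered pair of neighbors define on $\mathcal K$ the *energy*

$$V_{ij}(m,c,u)=\frac{\|u-cx^*-m\lambda_{ij}\|^2}{4c},\qquad V_{ij}(0)=0 .$$

The next lemma bounds the error of an update by the energy it withdraws minus the energy it sends.

*Lemma 4.2:* Every update of agent $i$ with $\alpha>0$ satisfies

$$\alpha D_i(x_i)\le\sum_{j\in\mathcal N(i)}\big(V_{ij}(w_{ij})-V_{ji}(p_{ij})\big). \tag{8}$$

*Proof:* Optimality in (6) gives $\sum_j\beta_{ij}(v_{ij}-x_i)\in\partial f_i(x_i)$. Put $\zeta_j=\beta_{ij}(v_{ij}-x_i)-\lambda_{ij}$. The subgradient inequality at $x^*$ yields

$$D_i(x_i)\le\sum_j\zeta_j'(x_i-x^*).$$

From (7) and $\lambda_{ji}=-\lambda_{ij}$ we get

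$$V_{ij}(w_{ij})=\frac{\alpha\|\beta_{ij}(x_i-x^*)+\zeta_j\|^2}{4\beta_{ij}},\qquad V_{ji}(p_{ij})=\frac{\alpha\|\beta_{ij}(x_i-x^*)-\zeta_j\|^2}{4\beta_{ij}} .$$

The difference of these two numbers is $\alpha\zeta_j'(x_i-x^*)$, which proves (8). ■

We next show that, whatever happens to the messages, no more energy is withdrawn from a reserve than was sent to it or added by initialization and refills.

*Lemma 4.3:* After any number of updates, every ordered pair of neighbors satisfies

$$\sum_{\text{updates of }i}V_{ij}(w_{ij})\le\sum_{\text{updates of }j}V_{ij}(p_{ji})+\int_0^{\tau_{ij}}V_{ij}(\omega_{ij}(s))\,ds. \tag{9}$$

*Proof:* The function $V_{ij}$ is nonnegative and positively homogeneous. The vector $u-cx^*-m\lambda_{ij}$ is linear in the triple, and the Cauchy–Schwarz inequality gives

$$\frac{\|z_1+z_2\|^2}{c_1+c_2}\le\frac{\|z_1\|^2}{c_1}+\frac{\|z_2\|^2}{c_2}$$

together with its analogue for integrals. Hence $V_{ij}$ is subadditive on $\mathcal K$, and $V_{ij}(\int_J\omega_{ij})\le\int_JV_{ij}(\omega_{ij})$ for every bounded interval $J$.

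We now follow the number $V_{ij}(r_{ij})$ through the execution. Its initial value and its increases in step b total at most the integral in (9). Step a adds to the reserve a sum of consecutive parcels of $j$, and no parcel is added twice. The increases in step a therefore total at most the sum on the right of (9). By homogeneity, step d lowers $V_{ij}(r_{ij})$ by exactly $V_{ij}(w_{ij})$. Since the final value is nonnegative, (9) follows. ■

To state the main result, let

$$\Phi_e=\int_0^{\tau_e}b_e(s)\,ds,\qquad\Psi_e=\int_0^{\tau_e}\frac{ds}{b_e(s)},$$

$$R^2=\sum_{e\in E}\Phi_e\|\xi_e-x^*\|^2,\qquad\Lambda^2=\sum_{e\in E}\Psi_e\|\lambda_e^0-\lambda_e^*\|^2 .$$

*Theorem 4.4:* Let Assumptions 1 and 2 hold. Consider any finite execution, with any steps, at the end of which $T=\min_iT_i>0$.

(a) The outputs satisfy

$$0\le L(y,\lambda^*)-F^*\le\frac{R^2+\Lambda^2}{2T}. \tag{10}$$

For constant profiles $b_e\equiv\beta_e$, the right side equals $\frac1T\sum_e\tau_eC_e$.

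(b) If all clocks equal $T$, then

$$\Delta:=\Big(\sum_{e=\{i,j\}\in E}\frac{\|y_i-y_j\|^2}{\Psi_e}\Big)^{1/2}\le\frac{2\Lambda+R}T. \tag{11}$$

If in addition $\lambda^0=0$, then

$$-\frac{\Lambda(2\Lambda+R)}T\le F(y)-F^*\le\frac{R^2}{2T}. \tag{12}$$

*Proof:* Sum (8) over all updates and apply (9) to each ordered pair. The energy of each parcel appears once with each sign, so

$$\sum_i\ \sum_{\text{updates of }i}\alpha D_i(x_i)\le\sum_i\sum_{j\in\mathcal N(i)}\int_0^{\tau_{ij}}V_{ij}(\omega_{ij}(s))\,ds .$$

The integrands are nonnegative, so we may raise both $\tau_{ij}$ and $\tau_{ji}$ to $\tau_e$. The parallelogram law gives

$$V_{ij}(\omega_{ij}(s))+V_{ji}(\omega_{ji}(s))=\frac{b_e(s)}2\|\xi_e-x^*\|^2+\frac{\|\lambda_e^0-\lambda_e\|^2}{2b_e(s)} .$$

Using the convexity of $D_i$ on the left, we obtain for every $\lambda$

$$\sum_iT_iD_i(y_i)\le\frac{R^2}2+\frac12\sum_e\Psi_e\|\lambda_e^0-\lambda_e\|^2. \tag{13}$$

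For part (a), take $\lambda=\lambda^*$. By Assumption 2, $x^*$ minimizes each summand on the right of (2), so every $D_i$ is nonnegative. The left side of (13) is then at least $T(L(y,\lambda^*)-F^*)\ge0$, which proves (10). For constant profiles, $\Phi_e=\beta_e\tau_e$ and $\Psi_e=\tau_e/\beta_e$.

For part (b), note first that $\Psi_e>0$. This follows from Lemma 4.1 applied to the first positive step taken by an endpoint of $e$. With equal clocks, the left side of (13) is $T(L(y,\lambda)-F^*)$ for every $\lambda$. Choose $\lambda_{ij}=\lambda_{ij}^0-T(y_i-y_j)/\Psi_e$. Then $L(y,\lambda)=L(y,\lambda^0)+T\Delta^2$, and (13) becomes

$$T\big(L(y,\lambda^0)-F^*\big)+\frac{T^2\Delta^2}2\le\frac{R^2}2. \tag{14}$$

Assumption 2 and the Cauchy–Schwarz inequality give

$$L(y,\lambda^0)-F^*\ge L(y,\lambda^0)-L(y,\lambda^*)\ge-\Lambda\Delta. \tag{15}$$

Together, (14) and (15) imply $(T\Delta-\Lambda)^2\le R^2+\Lambda^2$, and (11) follows. If $\lambda^0=0$, then $L(y,\lambda^0)=F(y)$, and (12) follows from (14), (15) and (11). ■

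### B. Choosing the Steps

Theorem 4.4 asks for clocks that advance quickly while the lags stay small. The simplest rule counts updates.

*Corollary 4.5:* Let $h=1$ and $b_e\equiv\beta$, and let every step be $\alpha=1$. Suppose that the execution consists of sweeps in which every agent updates once, having received the messages of the previous sweep. The order may differ between sweeps, and updates may be simultaneous. Then (5) holds after $k$ sweeps. If the order is always $1,\dots,N$, messages arrive at once and $\xi_e=x^0_{\max\{i,j\}}$, then the iterates are those of (3)–(4).

*Proof:* At the end of its update in sweep $k$, agent $i$ has $T_i=k$ and $T_{ij}\ge k-1$. Lemma 4.1 gives $\tau_e=1$, and (10) becomes (5).

For the second claim, count unread parcels as part of the receiver's reserve. Suppose that at the start of a sweep the two reserves of an edge have weight $1$, penalty $\beta$, and targets $\xi+\lambda_{ij}/\beta$ at $i$ and $\xi-\lambda_{ij}/\beta$ at $j$. This holds initially with $\xi=\xi_e$.

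Let $i$ move first. It uses the target $\xi+\lambda_{ij}/\beta$ and empties its reserve. The reserve of $j$ then has weight $2$ and target

$$\tfrac12\big(\xi-\lambda_{ij}/\beta\big)+\tfrac12\big(2x_i-\xi-\lambda_{ij}/\beta\big)=x_i+\lambda_{ji}/\beta .$$

After $j$ moves, both reserves have weight $1$. Their targets are $x_j+\lambda_{ij}^+/\beta$ at $i$ and $x_j-\lambda_{ij}^+/\beta$ at $j$, where $\lambda_{ij}^+=\lambda_{ij}-\beta(x_i-x_j)$. The supposition thus holds again with $\xi=x_j$. For the fixed order, these are the targets in (3) and the multipliers in (4). ■

For sequential sweeps, the proof shows how Example 3.1 is repaired. The first mover on an edge must refer to the iterate of whichever endpoint moved last, even if that is its own previous iterate.

We turn to executions in real time $t\ge0$. We assume that the agents can read $t$ and stamp their messages with it, that each agent wakes at most once at any instant, and that bounded intervals contain finitely many updates. An update is dated by its start, and its computing time counts toward the delay of its messages.

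Let $s_{ij}(t)$ be the stamp of the newest message from $j$ that $i$ has read by time $t$, or $0$ if there is none. The *age of information* is

$$a_{ij}(t)=t-s_{ij}(t),\qquad a_e(t)=\max\{a_{ij}(t),a_{ji}(t)\}.$$

For example, if both endpoints wake at least every $\delta$ time units and their messages arrive within time $d$, then $a_e\le2\delta+d$.

From now on $T$ denotes a deadline, and $\bar t=\min\{t,T\}$. We consider two rules for an update at time $t$.

*Elapsed-time rule.* Take $h=0$ and $\alpha=\bar t-T_i$. No agent waits for another, and the deadline affects only each agent's last positive step.

*Patient rule.* This rule waits out long delays as long as they are rare. Take any $h>0$ and put

$$\eta_l=\frac{T}{4M(l+1)(l+2)},\qquad l=0,1,\dots$$

Each ordered pair of neighbors has an allowance $H_{ij}(t)$, initially equal to $h$. Call a time $t$ *late* for $(i,j)$ if $a_{ij}(t)>H_{ij}(t)$. The allowance doubles from $2^lh$ to $2^{l+1}h$ as soon as the late time spent at the value $2^lh$ reaches $\eta_l$. Agent $i$ can compute $H_{ij}$ from its own records when it wakes. It takes

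$$\alpha=\min\Big\{\frac T2,\ \min_{j\in\mathcal N(i)}\big(T_{ij}+H_{ij}(\bar t)\big)\Big\}-T_i. \tag{16}$$

This step is nonnegative because $T_{ij}$ and $H_{ij}$ never decrease.

The two rules are governed by the largest age and by a quantile of the age, respectively:

$$\bar a_e=\sup_{t\le T}a_e(t),\qquad q_e=\min\Big\{2^lh:\ l\ge0,\ \big|\{t\le T:a_e(t)>2^lh\}\big|<\eta_l\Big\}.$$

Note that $q_e\le\max\{h,2\bar a_e\}$. Neither quantity is an input of the algorithm.

*Proposition 4.6:* Consider any moment by which every agent has woken at some time $t\ge T$.

(a) Under the elapsed-time rule, all clocks equal $T$ and $\tau_e\le\bar a_e$.

(b) Under the patient rule, all clocks equal $T/2$ and $\tau_e\le q_e$.

Hence both parts of Theorem 4.4 apply. For constant profiles, the two rules give respectively

$$L(y,\lambda^*)-F^*\le\frac1T\sum_e\bar a_eC_e\qquad\text{and}\qquad L(y,\lambda^*)-F^*\le\frac2T\sum_eq_eC_e. \tag{17}$$

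*Proof:* (a) After an update at time $t$ we have $T_i=\bar t$ and $T_{ij}\ge s_{ij}(\bar t)$. Thus $T_i-T_{ij}\le a_{ij}(\bar t)$, and Lemma 4.1 applies.

(b) By the definition of $q_e$, an allowance that has reached $q_e$ does not double again by time $T$. Rule (16) gives $T_i-T_{ij}\le H_{ij}(\bar t)\le q_e$. Since also $h\le q_e$, Lemma 4.1 yields $\tau_e\le q_e$.

It remains to show that the clocks reach $T/2$. For $t\le T$, let $g(t)$ be the measure of the set of times in $[0,t]$ that are late for no pair. There are $2M$ ordered pairs, and each is late for a total time of at most $\sum_l\eta_l=T/(4M)$. Hence $g(T)\ge T/2$.

If $s_{ij}(t)+H_{ij}(t)<t_1\le t$, then

$$a_{ij}(t_1)\ge t_1-s_{ij}(t)>H_{ij}(t)\ge H_{ij}(t_1),$$

so $t_1$ is late. It follows that

$$g(t)\le g(s_{ij}(t))+H_{ij}(t)\qquad\text{for } t\le T. \tag{18}$$

We claim that $T_i\ge\min\{T/2,g(\bar t)\}$ after an update of agent $i$ at time $t$, and argue by induction over the updates. The induction hypothesis, applied to the update of $j$ at time $s_{ij}(\bar t)$, gives $T_{ij}\ge\min\{T/2,g(s_{ij}(\bar t))\}$. If no message was read by time $\bar t$, this holds because $g(0)=0$. Now (16) and (18) prove the claim. For $t\ge T$ it yields $T_i=T/2$. ■

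With constant profiles, a failed link contributes a term to (17) that does not vanish as $T$ grows. A decaying profile removes this term, because an optimal multiplier can be routed around the link.

*Corollary 4.7:* Fix the wake-up times and message deliveries on $[0,\infty)$. Suppose that there are a connected spanning subgraph with edge set $E_0$ and a number $\gamma>0$, both unknown to the agents, such that

$$\limsup_{T\to\infty}\frac1T\int_0^Ta_e(t)^\gamma\,dt<\infty\qquad\text{for all }e\in E_0. \tag{19}$$

Run the patient rule with deadline $T$, with $\lambda^0=0$ and $b_e(s)=\beta h^2/\max\{h,s\}^2$, for any fixed $\beta,h>0$. Then, as $T\to\infty$,

$$|F(y)-F^*|=O(1/T),\qquad\max_{i,j}\|y_i-y_j\|=O(1/T),\qquad L(y,\lambda^*)-F^*=O(1/T).$$

*Proof:* Every agent meets an edge of $E_0$, so (19) forces it to wake at arbitrarily late times. Thus Proposition 4.6(b) applies.

By (19) and Markov's inequality, there is a constant $C$ such that

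$$\big|\{t\le T:a_e(t)>2^lh\}\big|\le CT(2^lh)^{-\gamma}$$

for all $e\in E_0$, all $l$ and all large $T$. The right side is smaller than $\eta_l$ for some $l$ that does not depend on $T$. So $q_e$, and with it $\Psi_e$, stays bounded on $E_0$. On every edge we have $\Phi_e\le\int_0^\infty b_e=2\beta h$, so $R$ stays bounded.

By (2), the function $L(\cdot,\lambda^*)$ depends on $\lambda^*$ only through the vectors $\sum_j\lambda^*_{ij}$, $i=1,\dots,N$. These vectors add up to zero, so they are the net outflows of a flow on a spanning tree in $E_0$. We may therefore take $\lambda_e^*=0$ outside $E_0$, and then $\Lambda$ stays bounded.

The claims now follow from (10)–(12) with $T/2$ in place of $T$. For two arbitrary agents, apply (11) along a path in $E_0$. ■

Condition (19) allows unbounded delays on $E_0$ and puts no restriction on the other links. It also implies that each agent's first wake-up after $T$ occurs by time $T+o(T)$. Indeed, sleeping throughout $(T,T+w)$ contributes at least $w^{1+\gamma}/(1+\gamma)$ to an integral that is $O(T+w)$.

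## V. A Lower Bound

We show that the sum of delays over edges in (17) cannot be avoided.

In a *linear-span proximal method*, each agent initially holds only the zero vector. At any time it may form linear combinations of the vectors it holds, apply the proximal map of any positive multiple of its cost to one of them, and send them to neighbors. Computation is instantaneous, any finite number of operations is allowed, and the coefficients are arbitrary. A vector sent over edge $e$ takes time at least $d_e$ to arrive. The output $y_i$ is a vector held by agent $i$ at time $T$.

The proof uses the alternating chains of [2], [16] and [21]. To make the contributions of different delays add, we place chains of different mesh on the same interval, so that they share one solution.

*Theorem 5.1:* Consider a star whose leaves are grouped in pairs, and let $T,\rho>0$. Give each edge a delay $d_e\in(0,T]$ and a number $G_e>0$, with equal values on the two edges of each pair. Then there are a dimension $n$ and costs satisfying Assumptions 1 and 2, with $\|x^*\|=\rho$ and $\|\lambda_e^*\|=G_e$, for which every linear-span proximal method has

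$$L(y,\lambda^*)-F^*\ge\frac{\rho}{10\,T}\sum_{e\in E}d_eG_e. \tag{20}$$

*Proof:* For a pair with values $d$ and $G$, let $K$ be the least odd integer with $(K-2)d\ge T$. Then $Kd<T+4d\le5T$. Put $J_l=((l-1)d,ld]$ for $l=1,\dots,K$.

The endpoints of these intervals, taken over all pairs, divide $(0,5T]$ into finitely many cells. We identify $\mathbb R^n$ with the space of functions that are constant on each cell, equipped with the $L^2$ inner product. Let $x^*$ be the constant function $\theta=\rho/\sqrt{5T}$, so that $\|x^*\|=\rho$.

The hub has zero cost. For a pair of leaves $i,j$, write $\phi_l(x)=\int_{J_l}x$ and $\kappa=G/\sqrt{Kd}$, and define

$$f_i(x)=-\kappa\phi_1(x)\quad\text{if }\ \phi_2=\phi_3,\ \phi_4=\phi_5,\ \dots,\ \phi_{K-1}=\phi_K,$$

$$f_j(x)=0\quad\text{if }\ \phi_1=\phi_2,\ \dots,\ \phi_{K-2}=\phi_{K-1},\ \ \phi_K\le\theta d.$$

The conditions are evaluated at $x$, and both costs are $+\infty$ elsewhere.

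Let $\mu=\kappa\sum_{l=1}^K(-1)^l\mathbf 1_{J_l}$, so that $\|\mu\|=G$. Set $\lambda^*_{i,\mathrm{hub}}=\mu$ and $\lambda^*_{j,\mathrm{hub}}=-\mu$. The hub's summand in (2) then vanishes. On the respective domains,

$$f_i(x)-\mu'x=0,\qquad f_j(x)+\mu'x=-\kappa\phi_K(x)\ge-\kappa\theta d,$$

with equality at $x^*$. Thus Assumption 2 holds, and for every $y$,

$$L(y,\lambda^*)-F^*\ge\sum_{\text{pairs}}\kappa\big(\theta d-\phi_K(y_j)\big). \tag{21}$$

Call $d,3d,\dots,Kd$ the break points of leaf $i$, and $0,2d,\dots,(K-1)d$ those of leaf $j$. At a break point, the cost of the leaf splits into a function of the part of $x$ to the left and a function of the part to the right, and zero minimizes the latter. Hence the proximal maps of the leaf preserve the property of vanishing to the right of a break point.

For a given leaf and $0\le t\le T$, let $\pi(t)$ be its least break point that is at least $t-d$. Then $\pi$ is nondecreasing and $t-d\le\pi(t)\le t+d$. We claim that at time $t$ the vectors of the hub vanish to the right of $t$, and those of the leaf vanish to the right of $\pi(t)$. This follows by induction over the operations:

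- Local operations preserve both properties.
- A vector that reaches the leaf at time $t$ vanishes to the right of $t-d\le\pi(t)$.
- A vector that reaches the hub at time $t$ was sent at some time $t_1\le t-d$, so it vanishes to the right of $\pi(t_1)\le t$.

Consequently $y_j$ vanishes to the right of $T+d\le(K-1)d$, and $\phi_K(y_j)=0$. Each pair contributes

$$\kappa\theta d=\frac{\rho\,Gd}{\sqrt{5T\cdot Kd}}\ge\frac{\rho\,Gd}{5T}$$

to (21). Since each pair has two edges, (20) follows. ■

Our algorithm with $\xi_e=0$ and $\lambda^0=0$ is a linear-span proximal method. Suppose that messages take exactly $d_e$, and that the agents wake at the multiples of a number $\delta\le\frac12\min_ed_e$ with $T/\delta$ an integer. Then $\bar a_e\le2d_e$. With the elapsed-time rule and the penalties $\beta_e=G_e/\rho$, which do not involve the delays, (17) gives

$$L(y,\lambda^*)-F^*\le\frac{2\rho}T\sum_ed_eG_e .$$

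This is 20 times the lower bound (20), for every choice of the paired values $d_e$ and $G_e$.

Theorem 5.1 also separates our method from synchronous ones. Take $P$ pairs with $G_e=G$, where one pair has delay $d$ and the others have delay $d/P$. Our gap is at most $8\rho Gd/T$ for all costs with these solution norms. A linear-span proximal method that communicates in rounds of length $d$ operates as if every delay were $d$. By (20), its worst-case gap is at least $P\rho Gd/(5T)$, which is larger by the factor $P/40=(N-1)/80$.

## VI. Conclusions

We have extended the distributed ADMM of Wei and Ozdaglar, together with its bound on the averaged iterates, to arbitrary update orders and to delayed or lost messages. The extension needs only closed convex costs and a saddle point, and each edge enters the bound through its own lag. With a common clock and suitably scaled penalties, the dependence on delays is optimal up to a constant among linear-span proximal methods on stars with paired leaves. We have not proved a matching lower bound on every graph. We also leave open whether the guarantees of Proposition 4.6 can be obtained without a common clock.
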